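\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\title{With Three or More Outcomes, Rank Alignment\\ of Proper Scoring Rules Is Affine Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper scoring rule can be adapted to a downstream task by transforming its arguments and its value, as long as the result stays proper. Shahroudi, Komisarenko and Kull (2025) stated that the value can only be transformed affinely. Their argument uses a differentiable transformation and an entropy with a nondegenerate Hessian, and the statement does not hold in full generality. We prove a stronger rigidity theorem that uses no differentiability. Let $L$ be a continuous strictly proper rule with at least three outcomes, on a convex class of forecasts that is closed under bounded reweighting. If a proper rule $S$ never reverses the order that $L$ gives to two forecasts at the same outcome, then $S$ is a nonnegative multiple of $L$ plus a term that does not depend on the forecast. The outcome space is arbitrary, and $S$ need not be continuous, strictly proper, or a function of $L$. For classes containing the point masses, this characterizes the transformations that preserve propriety, including discontinuous, non-monotone and outcome-dependent ones. Counterexamples show that three outcomes, strictness, closure under reweighting and continuity are each needed.
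\end{abstract}

\section{Introduction}

Probabilistic forecasts are usually compared by a proper scoring rule~\cite{gneiting2007}, while their users care about the cost of the resulting decisions. The two evaluations can prefer different forecasts. Shahroudi, Komisarenko and Kull~\cite{shahroudi2025} proposed to close this gap by replacing an upstream rule $L$ with
\begin{equation}\label{eq:family}
S(P,y)=h\bigl(L(P\circ\nu^{-1},\nu(y))\bigr),
\end{equation}
where $h$ and $\nu$ are learned from downstream data. Their Proposition~1 states that, for continuous $h$ and $\nu$ and real outcomes, (strict) propriety is preserved exactly when $\nu$ is a bijection and $h$ is affine with positive slope. The proof differentiates $h$ once and the entropy of $L$ twice, and takes the Hessian to be definite. Its last step needs the scores of a single forecast to fill an interval, which cannot happen with finitely many outcomes.

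A small example shows that some assumption is missing. Take the Brier score $L(p,y)=\frac12\|p-e_y\|_2^2$ and the increasing, non-affine function
\begin{equation}\label{eq:toy}
h(s)=4s^{3/2}-3s^2,\qquad 0\le s\le1.
\end{equation}
With two outcomes we can write $L(p,y)=(p-y)^2$ for $y\in\{0,1\}$, so that $h(L)=4|p-y|^3-3|p-y|^4$. If the true probability is $q$, the expected value of this score has derivative $12p(1-p)(p-q)$ in $p$. Hence $h(L)$ is strictly proper. With three outcomes, our results show that the same $h(L)$ is not even proper.

\medskip\noindent
This raises two questions:
\begin{enumerate}[nosep]
\item Which transformations really preserve propriety?
\item Is any freedom gained by asking two evaluations to agree only on the order of forecasts?
\end{enumerate}
\medskip

Earlier work covers parts of both. Transforming forecast and outcome by the same map is known to preserve propriety~\cite{allen2023,pic2024}, so the difficulty lies in $h$. The elicitation literature reads $h$ as a utility function and studies how it distorts reports~\cite{winkler1970,peysakhovich2012}. It also limits what deterministic payments can elicit from a whole family of risk preferences~\cite{lambert2011,schlag2013}. Recently, Liu and Saona~\cite{liu2026} determined the binary rules that are proper for every degree of exponential risk aversion. These impossibility results use many functions $h$ at once, whereas we are given only one.

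Other work compares rankings. Witkowski et al.~\cite{witkowski2023} show that smooth binary proper rules are equivalent if their \emph{expected} scores order forecasts alike under every true distribution. Schneider et al.~\cite{schneider2026} define decision-alignment through increasing, outcome-dependent transformations of a dataset-level metric. We use only comparisons of \emph{realized} scores on a single instance. With two outcomes this condition is empty, since all proper rules satisfy it. We show that with three or more outcomes it determines the rule. We are not aware of an earlier result of this kind.

\medskip\noindent
The paper makes three contributions:
\begin{enumerate}[nosep]
\item We prove that a proper rule that never reverses a continuous strictly proper rule is an affine transformation of it, with an outcome-dependent offset (Theorem~\ref{thm:main}).
\item We correct and extend Proposition~1 of~\cite{shahroudi2025}, allowing Borel maps $\nu$ and outcome-dependent Borel maps $h$ (Theorem~\ref{thm:transform}).
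\item We show that the assumptions are needed. In particular, without continuity of $L$ the proposition fails on every standard Borel space with at least two points (Proposition~\ref{prop:counter}).
\end{enumerate}
\medskip

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:align} gives the main results, Section~\ref{sec:sharp} examines their assumptions, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Outcomes lie in a measurable space $\cY$, and forecasts in a class $\cP$ of probability measures on $\cY$.

A \term{tilt} of $P$ is a distribution $P_g=gP/\int g\,dP$, where $g$ is measurable and $0<\inf g\le\sup g<\infty$.

A \term{rich class} is a convex class that is closed under tilts and has a member giving positive probability to three disjoint events. On $\R^d$, examples are all distributions, those with finite mean, those with finite support, and those with square-integrable densities. On three or more labels, the open and closed probability simplices are rich. So is the set of tilts of any single distribution with three disjoint non-null events.

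A \term{scoring rule} is a function $S:\cP\times\cY\to\R$ such that $S(P,\cdot)$ is $Q$-integrable for all $P,Q\in\cP$. Write $S(P,Q)=\int S(P,y)\,dQ(y)$. The rule is \emph{proper} if $S(P,Q)\ge S(Q,Q)$ for all $P,Q$, and \emph{strictly proper} if equality forces $P=Q$. The \emph{entropy} $H_S(P)=S(P,P)$ of a proper rule is concave, and it is strictly concave exactly when the rule is strictly proper~\cite{savage1971,gneiting2007}. A rule with some infinite expected scores, such as the log score, fits this setting on the tilts of any distribution for which the scores are integrable.

A \term{continuous} rule is one for which, given $P_1,\dots,P_n\in\cP$, the map $p\mapsto S(\sum_ip_iP_i,\cdot)$ is continuous on the open simplex for convergence in probability under $\frac1n\sum_iP_i$. The log, quadratic and spherical scores are continuous. We call a rule \emph{pointwise continuous} if it has the stronger property that $p\mapsto S(\sum_ip_iP_i,y)$ is continuous on the closed simplex for every $y$. The Brier score, the energy score and the continuous ranked probability score (CRPS), with or without threshold weights, are polynomials in $p$ and so have this property.

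\term{Concordant} rules $L$ and $S$ are those that satisfy, for all $P,Q\in\cP$,
\begin{equation}\label{eq:concordant}
\bigl(L(P,y)-L(Q,y)\bigr)\bigl(S(P,y)-S(Q,y)\bigr)\ge0
\qquad\text{for $(P\wedge Q)$-almost every }y.
\end{equation}
Here $P\wedge Q$ is the largest measure below both $P$ and $Q$. Concordance is a weak form of rank alignment. It permits ties in either rule, and it never compares scores at different outcomes.

\section{Rank Alignment}\label{sec:align}

Our main result says that concordance already fixes the numerical values of a proper rule, up to a scale and an offset.

\begin{theorem}\label{thm:main}
Let $\cP$ be a rich class, $L$ a continuous strictly proper rule on $\cP$, and $S$ a proper rule on $\cP$. Then $L$ and $S$ are concordant if and only if there is a constant $a\ge0$ such that, for all $P,Q\in\cP$,
\begin{equation}\label{eq:affine}
S(P,y)-aL(P,y)=S(Q,y)-aL(Q,y)\qquad\text{for $(P\wedge Q)$-almost every }y.
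\end{equation}
In that case $a$ is unique, $H_S-aH_L$ is affine on $\cP$, and $S$ is strictly proper if and only if $a>0$.
\end{theorem}

The Appendix contains the full proof; we outline it here. Concordance gives $L=k(y,M)$, where $M=L+S$ and $k(y,\cdot)$ is nondecreasing and Lipschitz. At each forecast, the derivative of $k$ turns out to be the same at almost all outcomes where it exists. This is a nonsmooth version of the first-order condition in~\cite{shahroudi2025}. It cannot be integrated directly, because scores need not be absolutely continuous along mixtures of forecasts. We therefore approximate families of scores by Lipschitz surfaces. On these, the first-order condition forces certain maps into the plane to have images of area zero. If $M$ were not an affine transformation of $L$, one of the images would contain a square.

We next turn to transformations. When point masses are admissible forecasts, propriety itself forces $h$ to be monotone, so concordance need not be assumed.

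\begin{theorem}\label{thm:transform}
Let $\cY$ and $\cZ$ be standard Borel spaces, let $\cP$ be a rich class on $\cY$ containing all point masses, and let $\nu:\cY\to\cZ$ be a Borel map with at least three values. Let $L$ be strictly proper and pointwise continuous on $\cQ=\{P\circ\nu^{-1}:P\in\cP\}$, and put $R_z=\{L(Q,z):Q\in\cQ\}$. Let $(z,s)\mapsto h_z(s)$ be a Borel function such that
\[
S(P,y)=h_{\nu(y)}\bigl(L(P\circ\nu^{-1},\nu(y))\bigr)
\]
is a scoring rule. If $R_z$ has a largest element, assume that $h_z$ is left-continuous there. Then:
\begin{enumerate}[nosep]
\item $S$ is proper if and only if there are $a\ge0$ and a function $b$ such that
\[
h_z(s)=as+b(z)\qquad\text{for all }z\in\nu(\cY),\ s\in R_z;
\]
\item $S$ is strictly proper if and only if, in addition, $a>0$ and $\nu$ is injective.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Suppose that $h$ has the stated form. Then $b\circ\nu$ is a difference of integrable functions. If $P,P'$ have images $Q,Q'$ under $\nu$, we get
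\[
S(P,P')-S(P',P')=a\bigl(L(Q,Q')-L(Q',Q')\bigr).
\]
So $S$ is proper, and it is strictly proper exactly when $a>0$ and $P\mapsto P\circ\nu^{-1}$ is injective. Point masses show that the last condition requires $\nu$ to be injective. Conversely, an injective Borel map sends Borel sets to Borel sets by the Lusin--Souslin theorem, and then $P(A)=Q(\nu(A))$ recovers $P$.

\textbf{Necessity.} The class $\cQ$ is rich, because $(P\circ\nu^{-1})_g=P_{g\circ\nu}\circ\nu^{-1}$ and $\nu$ has three values. If $S$ is proper, then $T(Q,z)=h_z(L(Q,z))$ is proper on $\cQ$. Fix $z\in\nu(\cY)$ and put $Q_t=(1-t)Q+t\delta_z$. The inequalities $T(Q_t,Q_t)\le T(Q,Q_t)$ and $T(Q_t,Q)\ge T(Q,Q)$ give
\begin{equation}\label{eq:toward}
T(Q_t,z)\le T(Q,z),\qquad0<t\le1.
\end{equation}
The same holds for $L$, so $L(\delta_z,z)=\min R_z$.

Let $s<s'=L(Q,z)$ be points of $R_z$. By the intermediate value theorem, $s=L(Q_t,z)$ for some $t>0$, and~\eqref{eq:toward} gives $h_z(s)\le h_z(s')$. Thus $L$ and $T$ never give opposite orders at a point of $\nu(\cY)$. Every Borel set disjoint from $\nu(\cY)$ is null for all members of $\cQ$, so $L$ and $T$ are concordant.

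Take $a$ from Theorem~\ref{thm:main}. Since $Q_t\wedge\delta_z$ has an atom at $z$, equation~\eqref{eq:affine} gives
\[
h_z(s)-as=T(\delta_z,z)-aL(\delta_z,z)=:b(z).
\]
This covers $\min R_z$ and all $s\in R_z$ below $\sup R_z$. Left-continuity covers the largest element, if there is one.
\end{proof}

If $h$ does not depend on the outcome, as in~\eqref{eq:family}, then $b(z)=b(z')$ whenever $R_z$ and $R_{z'}$ meet. For the CRPS every $R_z$ contains $0$, so $h$ is a single affine function on all attained scores. The map $\nu$ need not be surjective, and its injectivity matters only for strictness.

Classes without point masses, such as classes of densities, are handled by Theorem~\ref{thm:main} directly. Suppose that $S=h_y(L)$ is proper and that $s\mapsto h_y(s)+cs$ is nondecreasing for all $y$ and some fixed $c\ge0$. This includes all nondecreasing and all uniformly Lipschitz transformations. Then $S+cL$ is proper and concordant with $L$, so~\eqref{eq:affine} holds with a real $a$ for which $H_S-aH_L$ is affine. Concavity of $H_S$ gives $a\ge0$.

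Theorem~\ref{thm:main} also limits what any alignment method can achieve. Recall that the realized cost $s^d(P,y)$ of a Bayes act for $P$ is a proper rule~\cite{gneiting2007}. For a nondecreasing chaining function $v$, the threshold-weighted CRPS is $\mathrm{CRPS}(P\circ v^{-1},v(y))$~\cite{allen2023}.

\begin{corollary}\label{cor:limits}
\leavevmode
\begin{enumerate}[nosep]
\item On a rich class, let $s^d$ be proper but not strictly proper, with an entropy that is not affine. Then no continuous strictly proper rule is concordant with $s^d$.
\item Let $v^u$ be strictly increasing and $v^d$ nondecreasing. On the finitely supported distributions on $\R$, the two threshold-weighted CRPS are concordant if and only if $v^d=av^u+c$ for constants $a\ge0$ and $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first statement, $a>0$ would make $s^d$ strictly proper and $a=0$ would make its entropy affine. In the second, the entropy is zero at point masses and equals $|v(x)-v(y)|/4$ at $(\delta_x+\delta_y)/2$. Concordance therefore gives $v^d(x)-v^d(y)=a(v^u(x)-v^u(y))$. Conversely, this relation makes one score $a$ times the other.
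\end{proof}

The first statement applies to the newsvendor problem with fixed positive costs per unit of shortage and surplus. Its score depends on one quantile, and its entropy vanishes at point masses but not at their mixtures. The second shows that the affine non-uniqueness of CRPS alignments observed in~\cite{shahroudi2025} is the only one among increasing chaining functions, even if only rankings are matched.

\section{Role of the Assumptions}\label{sec:sharp}

\term{Three outcomes.} Let $\cY=\{0,1\}$. By~\eqref{eq:toward}, every proper rule has $S(p,1)$ nonincreasing and $S(p,0)$ nondecreasing in $p$. Any two proper rules are therefore concordant. Example~\eqref{eq:toy} shows that requiring one common $h$ for both outcomes does not restore the conclusion.

\term{Strict propriety.} On a larger outcome space, fix a nontrivial event $A$ and let $L(P,y)=(P(A)-\mathbf 1_A(y))^2$. This rule is continuous and proper, and so is $h(L)$ for the non-affine $h$ in~\eqref{eq:toy}.

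\term{Closure under tilts.} On $\{0,1\}\times\{1,2\}$, take the convex class in which the second coordinate is uniform. Score the outcome $(y,j)$ by $(p_j-y)^2$, where $p_j$ is the forecast probability of $y=1$ given $j$. This rule and its transform by~\eqref{eq:toy} are both continuous and strictly proper.

\term{The largest score.} The spherical score $-p_y/\|p\|_2$ takes its largest value $0$ only when $p_y=0$. Raising $h(0)$ therefore preserves propriety, which explains the left-continuity condition in Theorem~\ref{thm:transform}.

\term{Continuity.} Adding outcomes does not compensate for a discontinuous upstream rule.

\begin{proposition}\label{prop:counter}
Let $\cP$ consist of all distributions on a standard Borel space with at least two points. There are a bounded strictly proper rule $L$ and an increasing homeomorphism $h$ of $\R$ such that $S=h(L)$ is strictly proper, but~\eqref{eq:affine} fails for every $a$.
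\end{proposition}

The construction is given in Appendix~\ref{app:counter}.

\section{Conclusion}\label{sec:conclusion}

On a rich class, a continuous strictly proper rule is determined, up to scale and an outcome-dependent offset, by how it orders forecasts at each outcome. In the setting of Theorem~\ref{thm:transform}, an alignment model that must stay proper therefore gains nothing from a nonlinear output layer, even one that sees the outcome. Further flexibility has to come from $\nu$ or from the choice of $L$.

Two questions remain open. For classes without point masses, we have treated only transformations whose slopes are bounded below. Our theorem also concerns exact concordance, and a quantitative version would show how close two rules must be when they rarely disagree.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:main}}

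\textbf{Restatement of Theorem~\ref{thm:main}.} On a rich class, a continuous strictly proper rule $L$ and a proper rule $S$ are concordant if and only if~\eqref{eq:affine} holds for some $a\ge0$. This $a$ is unique, $H_S-aH_L$ is affine, and $S$ is strictly proper if and only if $a>0$.

\medskip\noindent
\textbf{Sufficiency.} Under~\eqref{eq:affine}, the product in~\eqref{eq:concordant} equals $a(L(P,y)-L(Q,y))^2\ge0$. If two different constants satisfied~\eqref{eq:affine}, all tilts of a forecast would have the same $L$-score almost everywhere. This contradicts strict propriety, so $a$ is unique.

\medskip\noindent
\textbf{Necessity.} Assume concordance and put $M=L+S$. In Parts~A--F we fix an arbitrary $\mu\in\cP$. Lebesgue spaces, norms and null sets refer to $\mu$. We write $\ip fg=\int fg\,d\mu$, and use the same brackets for the pairing of $(L^\infty)^*$ with $L^\infty$.

Let $G=\{g\in L^\infty:\operatorname{ess\,inf}g>0\}$, which is an open convex cone. For a proper rule $T$ and $g\in G$, put
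\[
T(g)=T(\mu_g,\cdot)\in L^1,\qquad H_T(g)=\ip{T(g)}g=\min_{g'\in G}\ip{T(g')}g.
\]
When $\int g\,d\mu=1$, this is the entropy of $\mu_g$. The infimum on the right defines a concave, weak* upper semicontinuous function on $L^\infty$ that is finite on $G$. It is therefore locally Lipschitz on $G$, with locally bounded supergradients~\cite{phelps1993}. By homogeneity,
\[
\partial H_T(g)=\{f\in(L^\infty)^*:\ \ip f{g'}\ge H_T(g')\text{ for all }g'\in G,\ \ip fg=H_T(g)\}.
\]
This set contains $T(g)$, and
\begin{equation}\label{eq:monotone}
\ip{f-f'}{g-g'}\le0\qquad\text{for }f\in\partial H_T(g),\ f'\in\partial H_T(g').
\end{equation}

\paragraph{A. Supergradients are integrable functions.}
The first lemma is a local version of the link between attainment and the Lebesgue property of convex risk measures~\cite{jouini2006}. We use Simons' inequality~\cite{simons1972}, in the following form. Let $(x_n)$ be a uniformly bounded sequence of real functions on a set $B$. Suppose that $\sum_nt_nx_n$ attains its supremum on $B$ whenever $t_n\ge0$ and $\sum_nt_n=1$. Then
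\[
\sup_B\limsup_nx_n\ \ge\ \inf_{x\in\operatorname{conv}\{x_n\}}\sup_Bx.
\]

\begin{lemma}\label{lem:integrable}
Let $T$ be proper and $g\in G$. Then $\partial H_T(g)\subset L^1$. If $g_n\in G$ and $g_n\to g$ in $L^\infty$, then $\{T(g_n)\}$ is relatively weakly compact in $L^1$. Moreover, $g\mapsto L(g)$ is continuous into $L^1$ on the intersection of $G$ with any finite-dimensional subspace.
\end{lemma}

\begin{proof}
Choose a closed ball $B\subset G$ with center $g$ and radius $\delta$ on which $\|T(\cdot)\|_1$ is bounded. Suppose that $f\in\partial H_T(g)$ is not in $L^1$. Then $A\mapsto\ip f{\mathbf 1_A}$ is not countably additive. So there are sets $A_n\downarrow\emptyset$, a sign $s\in\{-1,1\}$ and $c>0$ with $s\ip f{\mathbf 1_{A_n}}\le-c$ for all $n$.

Put $g_n=g+s\delta\mathbf 1_{A_n}$ and $x_n(\beta)=-\ip{T(\beta)}{g_n}$ for $\beta\in B$. By propriety, $\sum_nt_nx_n$ attains its supremum at $g'=\sum_nt_ng_n\in B$, where its value is
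\[
-H_T(g')\ge-H_T(g)-\ip f{g'-g}\ge-H_T(g)+c\delta.
\]
On the other hand, $x_n(\beta)\to-\ip{T(\beta)}g\le-H_T(g)$ for every $\beta$. This contradicts Simons' inequality.

Now let $g_n\to g$ be any convergent sequence in $G$. Then $T(g_n)$ is bounded in $L^1$, and
\[
\ip{T(g_n)}g=H_T(g_n)+\ip{T(g_n)}{g-g_n}\to H_T(g).
\]
Every weak* cluster point in $(L^\infty)^*$ therefore belongs to $\partial H_T(g)\subset L^1$. The weak* closure of the sequence is thus a weakly compact subset of $L^1$.

By the Dunford--Pettis theorem, $(L(g_n))$ is uniformly integrable. If the $g_n$ lie in a finite-dimensional subspace, the $\mu_{g_n}$ eventually lie in a fixed simplex of tilts that has $\mu_g$ in its relative interior. Continuity of $L$ gives $L(g_n)\to L(g)$ in probability, and hence in $L^1$.
\end{proof}

\paragraph{B. The upstream score is a Lipschitz function of $M$.}
For a function $k$ on $\cY\times\R$, write $k[f](y)=k(y,f(y))$.

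\begin{lemma}\label{lem:link}
There is a function $k(y,s)$, measurable in $y$ and nondecreasing and $1$-Lipschitz in $s$, such that $k[f]=L(g)$ for all $g\in G$ and all $f\in\partial H_M(g)$.
\end{lemma}

\begin{proof}
For $g,g'\in G$, concordance gives
\begin{equation}\label{eq:contract}
L(g)-L(g')\le(M(g)-M(g'))_+\quad\text{almost everywhere}.
\end{equation}
Define
\[
k(y,s)=\sup_{g\in D}\bigl\{L(g)(y)-(M(g)(y)-s)_+\bigr\},
\]
where $D\subset G$ is a countable set that realizes the essential supremum over $G$ for every rational $s$. Each term is nondecreasing and $1$-Lipschitz in $s$. By~\eqref{eq:contract}, $k[M(g')]\le L(g')$ for each $g'\in G$. In particular $k(y,\cdot)$ is finite off a null set, on which we set $k=0$. For almost every $y$, we also have $k(y,s)\ge L(g')(y)-(M(g')(y)-s)_+$ for all rational $s$, and hence for all real $s$. Therefore $k[M(g')]=L(g')$. It follows that $f\mapsto k[f]$ is a $1$-Lipschitz map of $L^1$ into itself.

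Fix $f\in\partial H_M(g)$, and let $\Gamma=\{z\in L^1:k[z]=L(g)\}$. This set is closed. It is convex because the level sets of $k(y,\cdot)$ are intervals. Given $\varphi\in L^\infty$, take $t_n\downarrow0$ and put $z_n=M(g+t_n\varphi)$. Then $\ip{z_n}\varphi\le\ip f\varphi$ by~\eqref{eq:monotone}. By Lemma~\ref{lem:integrable} we may pass to a subsequence along which $z_n\to z$ weakly in $L^1$ and $k[z_n]=L(g+t_n\varphi)\to L(g)$ almost everywhere.

By Mazur's lemma there are $\bar z_n\in\operatorname{conv}\{z_j:j\ge n\}$ that converge to $z$ almost everywhere. Monotonicity gives $\inf_{j\ge n}k[z_j]\le k[\bar z_n]\le\sup_{j\ge n}k[z_j]$, so $z\in\Gamma$. We have shown that for every $\varphi$, some $z\in\Gamma$ satisfies $\ip z\varphi\le\ip f\varphi$. The Hahn--Banach theorem gives $f\in\Gamma$.
\end{proof}

\paragraph{C. A parametrization of the supergradients.}
We adapt Minty's parametrization~\cite{minty1962} so that densities remain bounded, and add an estimate of Br{\o}ndsted--Rockafellar type~\cite{brondsted1965}. Let
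\[
C=\{v\in L^1:\ip vg\ge H_M(g)\text{ for all }g\in G\}.
\]
This convex set contains every supergradient of $H_M$. For $\varepsilon>0$, put $\sigma(w)=1+\frac12\tanh(w/\varepsilon)$.

\begin{lemma}\label{lem:resolvent}
For every $u\in L^1$ there is a unique pair $(g_u,f_u)$ with $f_u\in\partial H_M(g_u)$ and $g_u=\sigma(f_u-u)$. It satisfies
\begin{equation}\label{eq:lip}
\|g_u-g_{u'}\|_2\le\|u-u'\|_2/(2\varepsilon).
\end{equation}
For every $v\in C$ and every $p$ with $\|p-1\|_\infty\le\frac14$,
\begin{equation}\label{eq:approx}
\|f_u-u\|_1\le4\bigl(\ip vp-H_M(p)\bigr)+4\|u-v\|_1+2\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
The function $\rho(r)=\int_1^r\sigma^{-1}(t)\,dt$ is convex and continuous on $[\frac12,\frac32]$. Put $I(g)=\int\rho(g)\,d\mu$ on the weak* compact set $J=\{\frac12\le g\le\frac32\}$, and $I=\infty$ elsewhere. On $J$, the function $I$ is convex and $L^2$-continuous, hence weak* lower semicontinuous. So $H_M(g)-\ip ug-I(g)$ has a maximizer $g\in J$.

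Since $H_M$ is norm-continuous at $g$, the sum rule for subdifferentials~\cite{phelps1993} gives $f\in\partial H_M(g)$ with $f-u\in\partial I(g)$. By Lemma~\ref{lem:integrable}, $f\in L^1$. Thus $g$ maximizes $\int((f-u)g'-\rho(g'))\,d\mu$ over $g'\in J$. The unique pointwise maximizer is $\sigma(f-u)$, which proves existence.

Consider two solutions, and put $w=f-u$ and $w'=f'-u'$. Since $0<\sigma'\le1/(2\varepsilon)$, inequality~\eqref{eq:monotone} gives
\[
2\varepsilon\|g-g'\|_2^2\le\ip{w-w'}{g-g'}\le-\ip{u-u'}{g-g'}.
\]
This proves~\eqref{eq:lip}. It also proves uniqueness, because $\sigma$ is injective.

Finally, put $e=\ip vp-H_M(p)$. We have $\ip{f-v}g\le0$ and $\ip{f-v}p\ge-e$. As $|g-p|\le1$, it follows that $\ip w{g-p}\le e+\|u-v\|_1$. The inequality $x\tanh x\ge|x|-1$ gives, pointwise,
\[
w(g-p)\ge\tfrac12(|w|-\varepsilon)-\tfrac14|w|=\tfrac14|w|-\tfrac12\varepsilon.
\]
Integrating yields~\eqref{eq:approx}.
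\end{proof}

\paragraph{D. The slope is common to all outcomes.}

\begin{lemma}\label{lem:slope}
Let $f\in\partial H_M(g)$, and let $E$ be the set of $y$ for which $k(y,\cdot)$ is differentiable at $f(y)$. Then $\partial_sk(y,f(y))$ is almost everywhere constant on $E$.
\end{lemma}

\begin{proof}
Replacing $\mu$ by $\mu_g$ leaves the tilts, their supergradients, the set $C$ and the function $k$ unchanged. We may therefore assume $g=1$.

For $v\in C$, apply~\eqref{eq:approx} with $u=v$ and $p=1$ to get $\|f_v-v\|_1\le4\ip{v-f}1+2\varepsilon$. Lemma~\ref{lem:link} and propriety of $L$ give $\ip{k[f_v]}1\ge\ip{k[f]}1$. Letting $\varepsilon\to0$, we obtain
\[
\ip{k[v]-k[f]}1+4\ip{v-f}1\ge0.
\]
Hence $f$ minimizes the $5$-Lipschitz functional $\Phi(v)=\ip{k[v]+4v}1$ over $C$.

Let $K$ be the closure in $L^1$ of the convex cone generated by $C-f$. We claim that $K$ contains every $\Delta$ with $\ip\Delta1=0$. Otherwise some $\psi\in L^\infty$ is nonnegative on $K$ and has $\ip\Delta\psi<0$, so $\psi$ is not constant. The function $1$ is also nonnegative on $K$, so after adding a constant we may assume $\psi\in G$. Then $\ip{M(\psi)-f}\psi\ge0$. Together with $f\in C$, this says that $f\in\partial H_M(\psi)$. Lemma~\ref{lem:link} gives $L(\psi)=k[f]=L(1)$, contrary to strict propriety. This proves the claim.

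If $\Delta'$ lies in the cone generated by $C-f$, then $f+\tau\Delta'\in C$ for all small $\tau>0$. Since $\Phi$ is Lipschitz, approximation gives
\[
\liminf_{\tau\downarrow0}\frac{\Phi(f+\tau\Delta)-\Phi(f)}\tau\ge0\qquad\text{for all }\Delta\in K.
\]
Let $\Delta$ have mean zero and vanish off $E$. Applying this inequality to $\pm\Delta$ and using dominated convergence, we get $\int_E\partial_sk(y,f(y))\Delta(y)\,d\mu=0$. As this holds for every such $\Delta$, the derivative is constant almost everywhere on $E$.
\end{proof}

\paragraph{E. Lipschitz surfaces give images of area zero.}
Write $\chi_\kappa$ for truncation to $[-\kappa,\kappa]$.

\begin{lemma}\label{lem:null}
Let $\Theta\subset\R^2$ be a closed rectangle, and let $\theta\mapsto u_\theta$ be Lipschitz from $\Theta$ into $L^\infty$, with $\|u_\theta\|_\infty\le\kappa$. Let $(g_\theta,f_\theta)$ be the pair that Lemma~\ref{lem:resolvent} assigns to $u_\theta$, and put $z_\theta=\chi_\kappa(f_\theta)$. For every $\varphi\in L^\infty$, the map
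\[
\Psi(\theta)=\bigl(\ip{k[z_\theta]}\varphi,\ \ip{z_\theta}\varphi\bigr)
\]
is Lipschitz, and $\Psi(\Theta)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
We have $z_\theta=\chi_\kappa\bigl(u_\theta+\chi_{2\kappa}(\sigma^{-1}(g_\theta))\bigr)$, and $\chi_{2\kappa}\circ\sigma^{-1}$ is Lipschitz. By~\eqref{eq:lip}, $\theta\mapsto z_\theta$ is Lipschitz into $L^2$. So $\Psi$ is Lipschitz.

Let $\lambda(\theta)$ be the constant given by Lemma~\ref{lem:slope} for $f_\theta$, with $\lambda(\theta)=0$ if the corresponding set $E_\theta$ is null. The family $f_\theta=u_\theta+\sigma^{-1}(g_\theta)$ is continuous in probability, so it has a jointly measurable version. Writing $\lambda(\theta)$ as the average of $\partial_sk(y,f_\theta(y))$ over $E_\theta$ shows that $\lambda$ is measurable.

Fix a segment $t\mapsto\theta(t)$ parallel to a side of $\Theta$. A Lipschitz curve in $L^2$ is the integral of its derivative. So $z_{\theta(t)}$ has a jointly measurable version $z(t,y)$ that is absolutely continuous in $t$ for almost every $y$. Then $q(t,y)=k(y,z(t,y))$ is absolutely continuous in $t$ as well.

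Let $N_y$ consist of $\pm\kappa$ and the points where $k(y,\cdot)$ is not differentiable. This is a Lebesgue null set. An absolutely continuous function has derivative zero almost everywhere on the preimage of a null set~\cite{serrin1969}. Hence, for almost every $(t,y)$, one of two cases occurs:
\begin{itemize}[nosep]
\item $\partial_tz=0$. Then $\partial_tq=0$, because $k(y,\cdot)$ is Lipschitz.
\item $z(t,y)\notin N_y$. Then $z(t,y)=f_{\theta(t)}(y)$ and $y\in E_{\theta(t)}$, so the ordinary chain rule applies with slope $\lambda(\theta(t))$.
\end{itemize}
In both cases $\partial_tq=\lambda(\theta(t))\,\partial_tz$. Integrating against $\varphi$ gives the same relation between the derivatives of $\Psi_1$ and $\Psi_2$ along the segment. By Fubini's theorem, $\nabla\Psi_1=\lambda\nabla\Psi_2$ almost everywhere on $\Theta$. The Jacobian of $\Psi$ thus vanishes almost everywhere, and the area formula~\cite{evans1992} shows that the image is null.
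\end{proof}

\paragraph{F. The entropies are locally affinely related.}

\begin{lemma}\label{lem:local}
Let $V\subset L^\infty$ be a subspace of mean-zero functions, of finite dimension $d\ge2$. For some $a\in\R$, the function $H_S-aH_L$ is affine on a neighborhood of $1$ in $1+V$.
\end{lemma}

\begin{proof}
Choose a basis $\varphi_1,\dots,\varphi_d$ of $V$. Put $p_x=1+\sum_ix_i\varphi_i$ for $x$ in an open ball around $0$, small enough that $\|p_x-1\|_\infty\le\frac14$. Define
\[
\ell(x)=\bigl(\ip{L(p_x)}{\varphi_i}\bigr)_{i\le d},\qquad m(x)=\bigl(\ip{M(p_x)}{\varphi_i}\bigr)_{i\le d}.
\]
These are supergradients of the concave functions $x\mapsto H_L(p_x)$ and $x\mapsto H_M(p_x)$. The map $\ell$ is continuous by Lemma~\ref{lem:integrable}, so it is the gradient of the first function. Strict propriety gives $(\ell(x)-\ell(x'))\cdot(x-x')<0$ for $x\ne x'$. By invariance of domain, $\ell$ is a homeomorphism onto an open set.

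Let $W$ be an open ball around $\ell(0)$ in that set, and put $F=m\circ\ell^{-1}$ on $W$. The function $H_M(p_x)$ is differentiable at almost every $x$. At such points, $m$ is continuous and equals the gradient~\cite[\S\S24--25]{rockafellar1970}. Let $W_0$ be the set of their images under $\ell$ that lie in $W$. It is dense in $W$.

\smallskip
\emph{Claim: for $\xi,\xi'\in W_0$, the vector $F(\xi')-F(\xi)$ is a multiple of $\xi'-\xi$.}

Suppose not. Then there are a unit vector $c\perp\xi'-\xi$ and a number $\gamma$ with $c\cdot F(\xi)<\gamma<c\cdot F(\xi')$. Put
\[
\zeta(\theta)=\xi+\theta_1c+\theta_2(\xi'-\xi),\qquad\theta\in\Theta=[-\eta,\eta]\times[0,1],
\]
and write $p(\theta)=p_{\ell^{-1}(\zeta(\theta))}$ and $\varphi=\sum_ic_i\varphi_i$. Since $F$ is continuous at $\xi$ and $\xi'$, we can choose $\eta>0$ so small that $\zeta(\Theta)\subset W$ and
\begin{equation}\label{eq:sides}
\ip{L(p(\theta))}\varphi=c\cdot\xi+\theta_1,\qquad
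\ip{M(p(\theta))}\varphi\ \begin{cases}\le\gamma-\eta&\text{if }\theta_2=0,\\ \ge\gamma+\eta&\text{if }\theta_2=1.\end{cases}
\end{equation}

Fix $\varepsilon>0$ with $12\varepsilon\|\varphi\|_\infty<\eta/2$. Triangulate $\Theta$, and let $v_\theta\in C$ be the piecewise affine interpolation of the values of $M(p(\cdot))$ at the vertices. Let $p=p(\theta)$, and let $p_1,p_2,p_3$ be the densities at the vertices of a triangle containing $\theta$. Propriety gives
\[
\ip{M(p_j)}p-H_M(p)\le\ip{M(p_j)-M(p)}{p-p_j},
\]
and monotonicity of $k$ gives
\[
|k[v_\theta]-L(p)|\le\sum_{j=1}^3|L(p_j)-L(p)|.
\]
On $\Theta$, the norms $\|M(p(\theta))\|_1$ are bounded, $p(\theta)$ is uniformly continuous into $L^\infty$, and $L(p(\theta))$ is uniformly continuous into $L^1$. A sufficiently fine triangulation therefore satisfies, for all $\theta$,
\[
\ip{v_\theta}{p(\theta)}-H_M(p(\theta))\le\varepsilon,\qquad\|k[v_\theta]-L(p(\theta))\|_1\le\varepsilon.
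\]

Replace each of the finitely many vertex values by a bounded function within $\varepsilon$ of it in $L^1$. Interpolation now gives a Lipschitz map $u_\theta$ into $L^\infty$, with $\|u_\theta-v_\theta\|_1\le\varepsilon$ and $\|u_\theta\|_\infty\le\kappa$ for some $\kappa$. Take $f_\theta$, $z_\theta$ and $\Psi$ as in Lemma~\ref{lem:null}. By~\eqref{eq:approx}, $\|f_\theta-u_\theta\|_1\le10\varepsilon$. Truncation does not increase the distance to $u_\theta$, so
\[
\|z_\theta-v_\theta\|_1\le11\varepsilon,\qquad\|k[z_\theta]-L(p(\theta))\|_1\le12\varepsilon.
\]

On a side of $\Theta$, the interpolation involves only vertices on that side. By~\eqref{eq:sides}, $\Psi_1-c\cdot\xi$ is below $-\eta/2$ on the left side and above $\eta/2$ on the right side. Likewise, $\Psi_2-\gamma$ is below $-\eta/2$ on the bottom and above $\eta/2$ on the top. The Poincar\'e--Miranda theorem~\cite{kulpa1997} says that a continuous map from a rectangle to $\R^2$ has a zero if each coordinate has opposite signs on its pair of opposite sides. Applied to translates of $\Psi$, it shows that $\Psi(\Theta)$ contains the square of side $\eta$ centered at $(c\cdot\xi,\gamma)$. This contradicts Lemma~\ref{lem:null} and proves the claim.

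\smallskip
Write $F(\xi')-F(\xi)=\alpha(\xi,\xi')(\xi'-\xi)$ for distinct $\xi,\xi'\in W_0$. Summing around a nondegenerate triangle shows that its three sides have the same factor $\alpha$. Given two pairs of points, we can choose a point of $W_0$ on none of the lines they determine, because $d\ge2$ and $W_0$ is dense. Triangles with this vertex show that both pairs have the same factor. So $F(\xi)-\alpha\xi$ is constant on $W_0$ for a single $\alpha$.

The locally Lipschitz function $H_M(p_x)-\alpha H_L(p_x)$ thus has an almost everywhere constant gradient near $0$, and is affine there. Take $a=\alpha-1$.
\end{proof}

\paragraph{G. From local to global.}
Suppose that $\mu$ has three disjoint non-null events. Then a subspace $V$ as in Lemma~\ref{lem:local} exists. At any $g\in(1+V)\cap G$, apply that lemma with the base measure $g\mu$ and the subspace $V/g$. This gives a constant $a(g)$ for which $H_S-a(g)H_L$ is affine near $g$ in $1+V$. As $H_L$ is strictly concave there, $a(g)$ is unique and hence locally constant. The set $(1+V)\cap G$ is convex, so $a(g)$ is constant and the difference is affine on the whole set. Any two such subspaces lie in a third. Therefore one constant $a_\mu$ makes $H_S-a_\mu H_L$ affine on all tilts of $\mu$.

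This extends to all $R\in\cP$ with $R\le c\mu$ for some $c$. Indeed, $R^t=(1-t)R+t\mu$ is a tilt of $\mu$ for $0<t\le1$, and every proper $T$ satisfies
\[
(1-t)H_T(R)+tH_T(\mu)\le H_T(R^t)\le(1-t)H_T(R)+tT(R,\mu).
\]
So $H_T(R^t)\to H_T(R)$ as $t\downarrow0$, and affinity passes to the limit.

Fix $\mu_0\in\cP$ with three disjoint non-null events, and put $a=a_{\mu_0}$. Given $P,Q\in\cP$, let $\mu=(P+Q+\mu_0)/3$. Multiples of $\mu$ dominate the tilts of $\mu_0$, so $a_\mu=a$. They also dominate the segment from $P$ to $Q$. Hence
\[
N=H_S-aH_L\quad\text{is affine on }\cP.
\]
Concavity of $H_S$ forces $a\ge0$. Moreover, $H_S$ is strictly concave exactly when $a>0$, which gives the statement about strict propriety.

It remains to prove~\eqref{eq:affine}. Put $b_R=S(R,\cdot)-aL(R,\cdot)$, and let $R'\in\cP$ satisfy $R'\le cR$ for some $c$. For small $|t|$, the measure $R_t=R+t(R'-R)$ is a tilt of $R$. By Lemma~\ref{lem:integrable}, $H_L(R_t)$ is differentiable at $0$, with derivative $L(R,R')-H_L(R)$. So $H_S(R_t)$ is differentiable at $0$ too. It is touched from above there by the affine function $S(R,R_t)$, so its derivative is $S(R,R')-H_S(R)$. Differentiating $N(R_t)$ now gives
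\[
N(R')=\int b_R\,dR'.
\]
Use this identity with $R=P$ and with $R=(P+Q)/2$, letting $R'$ range over the tilts of $P$. It follows that $b_P=b_{(P+Q)/2}$ holds $P$-almost everywhere. By symmetry, $b_Q=b_{(P+Q)/2}$ holds $Q$-almost everywhere. Thus $b_P=b_Q$ holds $(P\wedge Q)$-almost everywhere, which is~\eqref{eq:affine}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We mix two-action decision problems, as in Schervish's representation~\cite{schervish1989}, using weights that decrease very fast.

Fix a countable algebra that generates the Borel sets. Enumerate as $\varphi_1,\varphi_2,\dots$ the functions $n\mathbf 1_A-m$, where $A$ is in this algebra and $0<m<n$ are integers. Let $c_j=\sup|\varphi_j|$. Each integer-valued rule
\[
E_j(P,y)=\varphi_j(y)\,\mathbf 1\Bigl\{\int\varphi_j\,dP<0\Bigr\}
\]
is proper. If $P\ne Q$, then $P(A)<m/n<Q(A)$ for some $A,m,n$, and the corresponding rule has $E_j(P,Q)>0=E_j(Q,Q)$.

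Choose positive $\varepsilon_j\downarrow0$ such that $4\sum_{i>j}\varepsilon_ic_i\le\varepsilon_j$ for all $j$. The squares $\varepsilon_j^2$ satisfy the same inequalities. The rules
\[
L=\sum_j\varepsilon_jE_j,\qquad S=\sum_j\varepsilon_j^2E_j
\]
are bounded and strictly proper.

On the compact space $X=\prod_j(\mathbb Z\cap[-c_j,c_j])$, define the continuous maps $\alpha(e)=\sum_j\varepsilon_je_j$ and $\beta(e)=\sum_j\varepsilon_j^2e_j$. If $e$ and $e'$ first differ at index $j$, then
\begin{equation}\label{eq:lacunary}
\frac{\alpha(e)-\alpha(e')}{\varepsilon_j(e_j-e_j')}\in\Bigl[\frac12,\frac32\Bigr],\qquad
\frac{\beta(e)-\beta(e')}{\varepsilon_j^2(e_j-e_j')}\in\Bigl[\frac12,\frac32\Bigr].
\end{equation}
So $h=\beta\circ\alpha^{-1}$ is well defined, continuous and strictly increasing on the compact set $\alpha(X)$. Extend it affinely across the bounded gaps of this set, and with slope one on the two unbounded gaps. The result is an increasing homeomorphism of $\R$ with $S=h(L)$.

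Finally, fix outcomes $y\ne y'$ and put $P_t=t\delta_y+(1-t)\delta_{y'}$. Let $t\in(0,1)$ be irrational, and let $t'\to t$ with $t'\ne t$. The sequences $(E_j(P_t,y))_j$ and $(E_j(P_{t'},y))_j$ differ: take $A$ containing $y$ but not $y'$, and $m/n$ between $t$ and $t'$. The first index $j$ at which they differ tends to infinity, because each coordinate is locally constant at an irrational $t$. By~\eqref{eq:lacunary},
\[
0<\frac{S(P_t,y)-S(P_{t'},y)}{L(P_t,y)-L(P_{t'},y)}\le3\varepsilon_j\longrightarrow0.
\]
Since $P_t\wedge P_{t'}$ has an atom at $y$, equation~\eqref{eq:affine} would make this ratio equal to the constant $a$, which is impossible. \qed

\end{document}
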